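# SubCode: Optimal Coding of Piecewise-Stationary Sources in Constant Amortized Time and Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A memoryless source on $r$ letters whose distribution changes $C$ times can be coded with redundancy $\big(\tfrac{r-1}{2}(C+1)+C\big)\ln n$ to first order, and Merhav showed in 1993 that this is optimal. The known sequential coders that attain this bound on every input keep one hypothesis for each past position, so they spend linear time per symbol. Coders with logarithmic time per symbol lose a factor of $\log n$ in redundancy. We show that this trade-off is unnecessary. The list of hypotheses behaves like the key-value cache of an attention decoder, and we compress it by the online key clustering of SubGen. The clusterability that SubGen assumes can here be enforced on every input. The result is a deterministic coder, SubCode, that attains Merhav's bound on every individual sequence over a fixed alphabet. It uses $O(1)$ amortized arithmetic operations per symbol and polylogarithmic memory, and it needs to know neither $n$ nor $C$.

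## 1 Introduction

A sequential compressor predicts each symbol from the preceding ones and passes the prediction to an arithmetic coder. When the statistics of the data change, it must decide how much of the past is still relevant. The basic model of this problem is the piecewise-stationary memoryless source, whose distribution is constant between unknown change points.

The optimal strategy averages over all possible positions of the last change. For each earlier position it stores a weight and the letter counts seen since then. The prediction is the weighted average of the predictions made from these counts. Every symbol adds an entry to this cache, and every prediction reads the whole cache, so coding $n$ symbols takes quadratic time.

Attention decoders have the same bottleneck. Zandieh, Han, Mirrokni and Karbasi [17] address it in SubGen by clustering the cached keys online. Their observation is that keys in a small cluster respond almost identically to every bounded query. We use this idea to answer a question left open by the work on low-complexity coding that began in the 1990s:

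> *Can the optimal redundancy for piecewise-stationary sources be attained on every sequence with logarithmic, or even constant, work per symbol?*

### 1.1 Related Work

Merhav [10] determined the optimal redundancy. Willems [14] gave mixtures with linear and quadratic work per symbol, and Shamir and Merhav [12] attained the optimal leading constant with linear work per symbol. The latter paper also gives constant-time coders, whose worst-case guarantees are polynomial in $n$. Shamir and Costello [11] attain the optimal constant with constant time and storage, but only for sources that satisfy regularity conditions.

For arbitrary sequences, the schemes of Willems and Krom [15], Hazan and Seshadhri [7], and Veness, White, Bowling and György [13] take $O(\log n)$ time per symbol and have redundancy $O((C+1)\log^2 n)$. The closest earlier result is that of György, Linder and Lugosi [6]. They obtain redundancy $O(\gamma^{-1}(C+1)\log n)$ in time $O(n^\gamma\log n)$ per symbol. To our knowledge, even the order $O((C+1)\log n)$ had not been attained on all sequences in time $n^{o(1)}$ per symbol.

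Several of our ingredients have precedents:

- Bayesian changepoint filters are commonly accelerated by discarding [1], resampling [4] or merging [16] hypotheses, without a worst-case redundancy guarantee of this kind.
- Pruning a hypothesis because splitting a segment does better underlies PELT [8].
- The greedy clustering in SubGen is inspired by [2].
- Our bucket schedule resembles exponential histograms [3], and our treatment of young hypotheses follows the block decompositions of [6, 13, 15].
- Evaluating many terms through shared Taylor coefficients is the principle of the fast Gauss transform [5].

### 1.2 Sequential Coding Problem

Fix an alphabet $[r]$ with $r\ge2$, and put $d=r-1$. All implicit constants depend only on $r$. A coder outputs a distribution $Q(\cdot\mid x_1\dots x_{t-1})$ and then reads $x_t$. Its loss is $-\ln Q(x_1\dots x_n)$. We count arithmetic operations, comparisons and square roots at unit cost, and we measure memory in stored numbers.

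Let $N(u,v]$ be the vector of letter counts of $x_{u+1}\dots x_v$. For a count vector $N$ and a distribution $\theta$, write $|N|=\sum_aN_a$, $\hat N=N/|N|$ and $\theta^N=\prod_a\theta_a^{N_a}$. The *redundancy against $C$ changes* is
$$
\mathrm{Red}_C(x)=\max\ \ln\frac{\prod_{i=0}^{C}\theta_i^{N(t_i,t_{i+1}]}}{Q(x_1\dots x_n)},
$$
where the maximum is over $0=t_0<\dots<t_{C+1}=n$ and distributions $\theta_0,\dots,\theta_C$. Merhav's lower bound [10] implies that, for fixed $C$, every coder satisfies
$$
\max_x\mathrm{Red}_C(x)\ \ge\ (1-o(1))\Big(\frac d2(C+1)+C\Big)\ln n. \tag{1}
$$

### 1.3 Overview of Contributions

We construct a coder that satisfies
$$
\mathrm{Red}_C(x)\ \le\ \frac d2(C+1)\ln\frac n{C+1}+C\ln n+O\big((C+1)\sqrt{\ln n}\big) \tag{2}
$$
simultaneously for all $n\ge2$, $C<n$ and $x\in[r]^n$. It processes the first $n$ symbols in $O(n)$ operations and $(\log n)^{O(1)}$ memory. This matches (1), including the constant.

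A hypothesis with counts $N$ responds to a candidate distribution $\theta$ in proportion to $\exp\langle N,\ln\theta\rangle$. Thus $N$ acts as a key and $\ln\theta$ as a query. SubGen requires bounded queries and few clusters of keys, and neither condition holds for arbitrary data.

We obtain both from a splitting argument. If $\theta$ fits some part of a segment badly, cutting that part out gains more than the extra change points cost. We therefore only have to serve those $\theta$ that fit every part of their segment. This allows us to delete every key that disagrees with the recent data, and the remaining keys form polylogarithmically many clusters.

The deletion has a second effect. All surviving hypotheses lie near one distribution, and older hypotheses lie nearer. A single cubic polynomial can then stand in for the whole cache over many steps, which gives constant amortized time.

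## 2 Constant Time and Polylogarithmic Memory Algorithm

### 2.1 Sequential Coding Data Structure

We want a collection of weighted hypotheses with three properties:

- It has polylogarithmic size.
- Its total prediction can be evaluated without scanning it.
- On every interval, its total weight keeps pace with the likelihood of every fixed distribution.

**The basic predictor.** Let $\mathrm{KT}(N)=\mathbb E[\Theta^N]$ for $\Theta\sim\mathrm{Dirichlet}(\frac12,\dots,\frac12)$. This is the Krichevsky–Trofimov probability [9]. It is the product of the sequential predictions
$$p(N)_a=\frac{N_a+1/2}{|N|+r/2}.$$
Define
$$
\rho(N)=\ln\frac{\hat N^N}{\mathrm{KT}(N)},\qquad
\ell_N(\theta)=\ln\frac{\hat N^N}{\theta^N},\qquad
h(\theta,\theta')=\big\|\sqrt\theta-\sqrt{\theta'}\big\|_2 .
$$
We use three standard facts about nonzero count vectors:
$$
\rho(N)\le\frac d2\ln|N|+O(1),\qquad
\ell_{N+N'}\le\ell_N+\ell_{N'},\qquad
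\ell_N(\theta)\ge|N|\,h(\hat N,\theta)^2. \tag{3}
$$
The first is the Krichevsky–Trofimov bound. The second holds because $\hat N^N=\max_\theta\theta^N$. The third says that relative entropy dominates squared Hellinger distance.

**Parameters.** We first assume that a bound $n$ on the length is known. The algorithm takes integers $\lambda\ge\max(\lambda_0,\ln n)$ and $2\le b\le\sqrt\lambda$, where $\lambda_0$ is a sufficiently large constant depending on $r$. Set
$$
H=\lambda^3,\qquad \delta=\lambda^{-4},\qquad K=\lambda^{6r+8},\qquad B=K^2,\qquad M=B^{16}.
$$
Let $L=b^J$ be the least power of $b$ with $L\ge BM$, and let $L_j=2^jL$. Then $\ln L=O(\ln\lambda)$ and $J=O(\ln\lambda/\ln b)$.

**Ladder.** Young hypotheses are pooled on $J+1$ *rungs*. Rung $k$ has a weight $g_k$ and a count vector $G_k$, and its counts are reset at every multiple of $b^k$. Weight moves up the ladder and eventually enters the cache.

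**Cache.** An *entry* is a pair $(w,N)$, where $w>0$ is a weight and $N$ counts the letters since the entry's *birth time*, a multiple of $L$. Entries are brought up to date only at *refreshes*.

Entries are grouped into *buckets*. The level-$j$ bucket with index $i\ge0$ is responsible for the birth times in $[iL_j,(i+1)L_j)$.

- For $j=0$, it is created at time $(i+1)L$ with one entry, taken from the top rung.
- For $j\ge1$, it is created at time $(i+2)L_j$ and replaces the two buckets responsible for the halves of its interval.

Let $R_j$ be the count vector of the most recently completed block of the form $(iL_j,(i+1)L_j]$.

**Definition 1 (Consistency and keys).** An entry $(w,N)$ of level $j$ is *consistent* if
$$h(\hat N,\hat R_{j'})\le2\sqrt{H/L_{j'}}\qquad\text{for all }0\le j'\le j.$$
Its *key* is
$$\kappa(N)=\Big(|N|/L_j,\ \sqrt{L_j\hat N_1},\ \dots,\ \sqrt{L_j\hat N_r}\Big)\in\mathbb R^{r+1}.$$

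**Batches.** The string $y$ read since the last refresh is the current *batch*. Let $Y$ be its count vector. The exact probability that an entry assigns to $y$ is
$$P_N(y)=\frac{\mathrm{KT}(N+Y)}{\mathrm{KT}(N)}=\mathbb E_N[\Theta^Y],$$
where $\mathbb E_N$ refers to $\Theta\sim\mathrm{Dirichlet}(N_1+\frac12,\dots,N_r+\frac12)$.

Each refresh chooses a distribution $c$, the *center*. Put $U_a=\Theta_a/c_a-1$, so that $\Theta^Y=c^Y\prod_i(1+U_{y_i})$. We keep the terms of degree at most three:
$$
q_N(y)=c^Y\sum_{\iota\in\mathbb Z_{\ge0}^r,\ |\iota|\le3}\mathbb E_N[U^\iota]\prod_a\binom{Y_a}{\iota_a},
\qquad
\Phi(y)=\sum_{(w,N)}w\,q_N(y). \tag{4}
$$
Given $Y$, the running product $c^Y$ and the $O(1)$ moments $\mu_\iota=\sum_{(w,N)}w\,\mathbb E_N[U^\iota]$, we can evaluate $\Phi(y)$ in constant time. A letter $a$ is *rare* if some entry had $N_a<M$ at the end of the last refresh. If the cache is empty, then $\Phi=0$ and no letter is rare.

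**Algorithm 1: SubCode**

```text
 1  g_J ← 1; all other g_k ← 0; all G_k ← 0; cache ← ∅; y ← empty
 2  for t = 1, 2, ..., n:
 3      Z(a) ← Σ_k g_k · p(G_k)_a + Φ(ya)   for each letter a
 4      output the distribution proportional to Z(·)
 5      read x_t;  Z_t ← Z(x_t);  append x_t to y
 6      for each k:  g_k ← g_k · p(G_k)_{x_t};  count x_t in G_k
 7      if |y| = B, or x_t is rare, or L divides t:  Refresh
 8      k ← the largest k ≤ J such that b^k divides t
 9      g_k ← Z_t/(λt) + g_0 + ... + g_k
10      set g_0, ..., g_{k-1} and G_0, ..., G_k to zero

Procedure Refresh
11  replace each entry (w, N) by (w · q_N(y), N + Y);  y ← empty
12  if L divides t:
13      update the vectors R_j
14      create a level-0 bucket holding (g_J, G_J);  g_J ← 0
15      form each bucket of level ≥ 1 due at time t by uniting its halves
16  delete every entry that is not consistent
17  run Cluster on each bucket just formed in line 15
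18  if the cache is nonempty:  c ← p(N*) for an entry N* of highest level
19  recompute the moments μ and the set of rare letters

Procedure Cluster(bucket)
20  for each entry (w, N) of the bucket, in turn:
21      if an entry already kept has its key within δ of κ(N):
22          add w to the weight of one such entry and discard (w, N)
23      else keep (w, N)
```

Cluster is the greedy rule of SubGen, with weights in place of cluster sizes. Our clusters are fine enough that the representative alone suffices, so we do not keep SubGen's samples from each cluster.

### 2.2 Clustered Cache Data Structure

We first record the invariants of the bucket schedule and bound the size of the cache.

**Lemma 1 (Correctness of Refresh).** *The following hold after every refresh.*

1. *Every level-$j$ entry satisfies $L_j\le|N|\le4L_j$, and this remains true when the letters of the next batch are added. When a bucket is clustered, its entries satisfy $|N|\le2L_j$.*
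2. *For a level-$j$ bucket and $j'\le j$, the block defining $R_{j'}$ lies after every birth time for which the bucket is responsible.*
3. *The cache has at most $K$ entries.*

*Proof.* An entry born at $s$ has $N=N(s,t]$ after a refresh at time $t$, because clustering does not change the counts of a representative. The level-$j$ bucket with index $i$ is replaced by time $(i+4)L_j$, and a batch ends when it is replaced. Together with the creation times, this proves (1). It also shows that at most three buckets of each level coexist.

For (2) with $j\ge1$, the creation time $(i+2)L_j$ is a multiple of $L_{j'}$. The block defining $R_{j'}$ therefore has left endpoint at least $(i+2)L_j-L_{j'}\ge(i+1)L_j$. For $j=0$, its left endpoint is at least $iL$, the bucket's only birth time.

For (3), consider a bucket being clustered. Its keys have first coordinate in $[1,2]$. By consistency with $j'=j$, the vector of their remaining coordinates is within $2\sqrt H$ of $\sqrt{L_j\hat R_j}$. All the keys thus lie in a ball of radius $3\sqrt H$. The keys that are kept are more than $\delta$ apart, so by comparing volumes there are at most
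$$(1+6\sqrt H/\delta)^{r+1}\le\lambda^{6r+6}$$
of them. A bucket gains no entries after its creation, and there are $O(\lambda)$ buckets. ∎

To measure what clustering loses, define the *value* of an entry at a query $\theta$ by
$$
V(\theta)=\frac{w\,\theta^N}{\mathrm{KT}(N)}=w\,e^{\rho(N)-\ell_N(\theta)}. \tag{5}
$$
Moving weight to a nearby key almost preserves its value, provided the query fits the key.

**Lemma 2 (Correctness of Cluster).** *Suppose that $L_j\le|N|,|N'|\le2L_j$, that $\|\kappa(N)-\kappa(N')\|_2\le\delta$, and that $\ell_N(\theta)\le H$. Then*
$$|\rho(N')-\rho(N)|=O(\delta),\qquad \ell_{N'}(\theta)\le\ell_N(\theta)+O(1/\lambda).$$

*Proof.* Write $\kappa(N)=(\kappa_0,\kappa_1,\dots,\kappa_r)$, so that $N_a=\kappa_0\kappa_a^2$. Every nonzero coordinate of either key is at least $1/\sqrt2>\delta$. Hence $N$ and $N'$ have the same support. On this support $N'_a/N_a=1+O(\delta)$, and also $|N'|/|N|=1+O(\delta)$.

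Let $f_s(z)=z\ln z-z-\ln\Gamma(z+s)$. The Dirichlet integral gives
$$\rho(N)=\sum_af_{1/2}(N_a)-f_{r/2}(|N|)+\text{const}.$$
Since $(\ln\Gamma)'(z+s)=\ln z+O(1/z)$ for $z\ge1$, we have $f_s'(z)=O(1/z)$ for both values of $s$. The first claim follows.

For the second claim, write
$$
\ell_N(\theta)=\kappa_0\sum_a\varphi_a(\kappa_a),\qquad
\varphi_a(k)=k^2\ln\frac{k^2}{L_j\theta_a}-k^2+L_j\theta_a\ \ge0 .
$$
Outside the common support, $\varphi_a(0)=L_j\theta_a$ is the same for both keys. On the support we have $\theta_a>0$. Put $z=L_j\theta_a/k^2$ and $\psi=z-1-\ln z$. Then $\varphi_a=k^2\psi$ and $\varphi_a'=-2k\ln z$.

We have $|\ln z|\le\psi+\sqrt{2\psi}$. For $z\ge1$, this follows from $\psi\ge(\ln z)^2/2$. For $z<1$, it follows from $|\ln z|=\psi+(1-z)$ and $\psi\ge(1-z)^2/2$. Therefore, for $k\ge1/\sqrt2$,
$$|\varphi_a'|\le2\varphi_a/k+2\sqrt{2\varphi_a}\le5(1+\varphi_a).$$
Between the two keys, $1+\varphi_a$ thus changes by a factor of at most $e^{5\delta}$, and $\kappa_0$ by a factor of at most $1+\delta$. So $\ell$ increases by $O(\delta(1+H))=O(1/\lambda)$. ∎

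### 2.3 Batched Prediction Data Structure

Next we show that the truncation (4) defines valid predictions. Its error must be summable over the life of an entry, since the entry may last for a number of batches that is polynomial in $n$.

**Lemma 3 (Correctness of batched prediction).** *Let $(w,N)$ be an entry after a refresh. Let $z$ be a string of length at most $B-1$ without rare letters, and let $a$ be any letter. Then*
$$q_N(za)>0,\qquad \sum_{a'}q_N(za')=q_N(z).$$
*If $z$ is empty, then $q_N(z)=1$ and $q_N(a)=P_N(a)$. Otherwise, with $\nu=\min_iN_{z_i}\ge M$,*
$$
\Big|\ln\frac{q_N(za)}{P_N(za)}\Big|=O\big(B^7\nu^{-3/2}\big). \tag{6}
$$

*Proof.* Let $e_i$ be the elementary symmetric polynomial of degree $i$ in $U_{z_1},U_{z_2},\dots$, and put $c^z=\prod_ic_{z_i}$. We write $\mathbb E$ for $\mathbb E_N$. Since $\Theta_a=c_a+c_aU_a$,
$$
P_N(za)=c^z\sum_{i\ge0}\mathbb E[\Theta_ae_i],\qquad
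q_N(za)=c^z\Big(\sum_{i\le3}\mathbb E[c_ae_i]+\sum_{i\le2}\mathbb E[c_aU_ae_i]\Big). \tag{7}
$$
The summation identity follows from $\sum_ac_a=1$ and $\sum_ac_aU_a=0$. The claims for empty $z$ are immediate. We prove positivity and (6) in three steps.

*The center is close to the entry.* Let $j$ be the level of the entry. Put $p=p(N)$, $\alpha_a=N_a+\frac12$ and $|\alpha|=\sum_a\alpha_a$. The entry $N^*$ that defines $c$ has level at least $j$, so both entries were tested against $R_j$. Hence $h(\hat N,\hat N^*)\le4\sqrt{H/L_j}$.

We also have $h(p,\hat N)^2\le\|p-\hat N\|_1\le r/L_j$, and the same bound holds for $c$ and $\hat N^*$. Thus $h(p,c)=O(\sqrt{H/L_j})$. Since $p_a=\alpha_a/|\alpha|$ and $|\alpha|=O(L_j)$, every letter $a$ satisfies
$$
\big|\sqrt{c_a/p_a}-1\big|=O\big(\sqrt{H/\alpha_a}\big). \tag{8}
$$

*Moments.* Write $\|X\|=(\mathbb E|X|^B)^{1/B}$. Let $X$ be a gamma variable of shape $\beta\ge\frac12$, and let $s=\pm1/(2\sqrt\beta)$. Then
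$$\ln\mathbb Ee^{s(X-\beta)}=\beta\,(-s-\ln(1-s))=O(1),$$
so $\|X-\beta\|=O(B\sqrt\beta)$.

Represent $\Theta_a=X_a/S$, where the $X_a$ are independent gamma variables of shapes $\alpha_a$ and $S=\sum_aX_a$. The sum $S$ is independent of $\Theta$, it satisfies $\|S\|\ge|\alpha|$, and
$$S(\Theta_a-p_a)=(X_a-\alpha_a)-p_a(S-|\alpha|).$$
Taking norms gives $\|\Theta_a/p_a-1\|=O(B/\sqrt{\alpha_a})$. Combining this with (8) and $H\le B$, we obtain
$$
c_a,\ \|\Theta_a\|,\ \|c_aU_a\|=O(Bp_a)\ \text{ for all }a,\qquad
\|U_a\|=O\big(B/\sqrt{N_a}\big)\ \text{ if }N_a\ge M. \tag{9}
$$

*Truncation.* Let $\sigma=B\max_i\|U_{z_i}\|$. By (9), $\sigma=O(B^2/\sqrt\nu)=O(B^{-6})$. The polynomial $e_i$ has at most $B^i$ terms and vanishes for $i\ge B$. Hölder's inequality therefore gives $|\mathbb E[Xe_i]|\le\|X\|\sigma^i$ for every random variable $X$. From (7) and (9),
$$
P_N(za)\ge c^zp_a\big(1-O(B\sigma)\big)\ge\tfrac12c^zp_a,\qquad
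|P_N(za)-q_N(za)|\le c^zp_a\cdot O(B\sigma^3).
$$
The relative error is $O(B^7\nu^{-3/2})$, which is less than $\frac12$. This proves positivity and (6). ∎

Line 7 ends a batch as soon as it has length $B$ or contains a rare letter. Lemma 3 therefore covers every evaluation that the algorithm makes.

### 2.4 Sequential Coding: Main Theorem

We now bound the loss on every interval. Summing the bound over segments will give the redundancy.

**Theorem 1 (Efficiency and correctness of Algorithm 1).** *Let $\lambda\ge\max(\lambda_0,\ln n)$ and $2\le b\le\sqrt\lambda$ be integers. For every sequence $x$, all $0\le u<v\le n$ and every distribution $\theta$,*
$$
\ln\frac{\theta^{N(u,v]}}{Q(x_{u+1}\dots x_v\mid x_1\dots x_u)}
\ \le\ \frac d2\ln(v-u)+\ln\max(u,1)+O(bJ\ln\lambda).
$$
*The algorithm stores $O(\lambda^{6r+8})$ numbers and processes the first $v$ symbols in $O(Jv)$ operations, where $J=O(\ln\lambda/\ln b)$.*

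*Proof.* Put $Z_0=1$. The quantity $Z_t$ is the total weight $\sum_kg_k+\Phi(y)$ just after line 6. By Lemma 3, the normalizer in line 4 is the total weight before $x_t$ is read. A refresh does not increase the total, and lines 9–10 add $Z_t/(\lambda t)$ to it. Since $\sum_{t\le n}1/(\lambda t)\le2$,
$$Q(x_{u+1}\dots x_v\mid x_1\dots x_u)\ge e^{-2}Z_v/Z_u .$$
It therefore suffices to prove
$$
\ln\frac{Z_u\,\theta^{N(u,v]}}{Z_v}\le\frac d2\ln(v-u)+\ln\max(u,1)+D, \tag{10}
$$
where $D$ is a sufficiently large constant multiple of $bJ\ln\lambda$. This constant does not depend on $\lambda_0$, and $D=O(\sqrt\lambda\ln^2\lambda)$. For large $\lambda_0$, the right side of (10) thus lies between $0$ and $A:=(r+1)\lambda$.

We prove (10) for all $\theta$ by induction on $v-u$. We may assume $\theta^{N(u,v]}>0$. There are two cases, and intervals of length one fall under the second.

**Case 1: some nonempty proper subinterval $(s,t]$ of $(u,v]$ has $\ell_{N(s,t]}(\theta)>3A$.**
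Apply the induction hypothesis to $(s,t]$ with its own empirical distribution. Apply it to $(u,s]$ and $(t,v]$ with $\theta$, omitting either interval if it is empty. Adding the inequalities gives
$$\ln\frac{Z_u\,\theta^{N(u,v]}}{Z_v}\le3A-\ell_{N(s,t]}(\theta)<0,$$
which implies (10).

**Case 2: every nonempty proper subinterval $(s,t]$ satisfies**
$$\ell_{N(s,t]}(\theta)\le3A. \tag{11}$$
We follow the weight $Z_u/(\lambda u)$ added at time $u$, or the initial weight $1$ if $u=0$. Any other weight that joins it only improves the lower bounds below.

*On the ladder.* Weight placed on rung $k$ stays there for a block of $b^k$ symbols. If the block has counts $G$, the weight is multiplied by $\mathrm{KT}(G)$, which is at least $\theta^Ge^{-O(\ln\lambda)}$ by (3). For $k<J$, the weight then remains on that rung or moves up, and it moves up after at most $b-1$ blocks.

Let $s$ be the least multiple of $L$ with $s\ge u$. The weight reaches rung $J$ at time $s$, after at most $bJ$ blocks. If $v\le s+L$, it is still on the ladder when $Z_v$ is computed. Then (10) follows by applying the same estimate to the last, possibly incomplete, block.

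Otherwise, line 14 creates an entry at time $s+L<v$. Its value (5) satisfies
$$
V(\theta)\ge\frac{Z_u\,\theta^{N(u,s+L]}}{\max(u,1)}\,e^{-O(bJ\ln\lambda)}. \tag{12}
$$
We track this entry through all refreshes before time $v$. Whenever it is merged, we track the representative that receives its weight. The tracked entry always lies in the bucket responsible for $s$. It is merged at most once per level, and hence at most $2\lambda$ times.

*The tracked entry is never deleted.* Its initial counts come from a proper subinterval of $(u,v]$. The counts it has acquired since its creation or latest merge also come from a single proper subinterval. By (11) and the subadditivity in (3), each of these contributions adds at most $3A$ to $\ell_N(\theta)$. By Lemma 2, a merge adds at most $1$, as long as $\ell_N(\theta)\le H$. Induction over the refreshes therefore gives
$$\ell_N(\theta)\le(2\lambda+2)(3A+1)\le H$$
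whenever the entry is tested or merged.

Suppose the entry has level $j$, and let $j'\le j$. Since $|N|\ge L_{j'}$, (3) gives $h(\hat N,\theta)\le\sqrt{H/L_{j'}}$. By Lemma 1, the block defining $R_{j'}$ lies after $s$, and it ends before $v$. So (11) and (3) give $h(\hat R_{j'},\theta)\le\sqrt{H/L_{j'}}$. By the triangle inequality, the entry is consistent.

*Its value loses only a constant factor.* By (5), processing a batch $y$ multiplies the value by
$$\theta^Y\cdot q_N(y)/P_N(y).$$
Batches of length one incur no error. Charge the error (6) of any longer batch to a letter that attains the minimum $\nu$. That letter occurs in the batch, so its count then increases. Between merges, each letter is thus charged at most once for each integer $\nu\ge M$. The total logarithmic error from batches is
$$O\Big(\lambda B^7\sum_{\nu\ge M}\nu^{-3/2}\Big)=O\big(\lambda B^7/\sqrt M\big)=O(1).$$
By Lemma 2 and (5), each merge lowers the logarithm of the value by $O(1/\lambda)$. These losses also total $O(1)$.

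Finally, bring the tracked entry up to date through $x_v$, as line 11 would, and call the result $(w,N)$. Its weight $w$ is one of the nonnegative summands of $Z_v$. By (12) and the preceding estimates, its value is at least
$$\frac{Z_u\,\theta^{N(u,v]}}{\max(u,1)}\,e^{-O(bJ\ln\lambda)}.$$
If its level is $j$, then $|N|\le4L_j\le4(v-u)$, because the block defining $R_j$ lies in $(u,v]$. By (5) and (3),
$$Z_v\ge w\ge V(\theta)\,e^{-\rho(N)}\ge V(\theta)\,(v-u)^{-d/2}e^{-O(1)}.$$
This proves (10).

**Memory and Runtime.** By Lemma 1, the cache occupies $O(K)$ numbers. The vectors $R_j$ require only the cumulative counts at the last two multiples of each $L_j$, which is $O(\lambda)$ numbers. A batch is stored through its counts and the product $c^Y$. Outside refreshes, a symbol costs $O(J)$ operations.

Each moment $\mathbb E_N[U^\iota]$ is a rational expression of constant size in $N$ and $c$. A refresh therefore costs $O(K\lambda)$ operations for updates and tests, and $O(K^2)$ for clustering. This is $O(B)$ in total. Before time $L$ the cache is empty and a refresh costs $O(1)$.

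New entries appear only at multiples of $L$. Between two such times, each letter triggers at most $M$ refreshes by being rare, because each of those refreshes increases its count in every entry. For $v\ge L$, the number of refreshes up to time $v$ is thus at most
$$v/B+(rM+1)\lceil v/L\rceil=O(v/B).$$
Their total cost is $O(v)$. ∎

Taking $b=\lceil\lambda^{1/5}\rceil$ makes $J$ constant. It remains to remove the advance knowledge of the length. Simply restarting the algorithm would spoil the leading constant, so we let successive runs overlap.

**Corollary 1.** *For every fixed alphabet there is a deterministic sequential coder that satisfies (2) for all $n\ge2$, all $C<n$ and all sequences. It processes the first $n$ symbols with $O(n)$ operations and $(\log n)^{O(1)}$ stored numbers.*

*Proof.* Let $\lambda_1=\lambda_0$, $\lambda_{m+1}=\lambda_m^2$ and $n_m=2^{\lambda_m}$ for $m\ge1$. Put $n_{-1}=n_0=0$. Copy $m$ of Algorithm 1 uses $\lambda_m$ and $b=\lceil\lambda_m^{1/5}\rceil$, and it runs on the positions $(n_{m-2},n_m]$.

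Exactly two copies are active at any time. We give each a weight and output the weighted average of their predictions. After a letter is read, each weight is multiplied by the probability that its copy assigned to the letter. Let $\Omega_t$ be the resulting total weight, and put $\Omega_0=1$. Copy $m$ starts with weight $\Omega_{n_{m-2}}$ and is dropped after time $n_m$.

Let $n\in(n_{m-1},n_m]$, and write $Q_m$ for the probability assigned by copy $m$. The initial total weight is $2$, and each replacement of a copy at most doubles the total. Hence
$$Q(x_1\dots x_n)\ge2^{-m}\Omega_n,\qquad \Omega_n\ge\Omega_{n_{m-2}}\,Q_m(x_{n_{m-2}+1}\dots x_n).$$
Iterating the second inequality cuts the sequence at $n_{m-2},n_{m-4},\dots$. These cuts divide any $C+1$ segments into at most $C+1+m$ pieces. We apply Theorem 1 to each piece and add up its three terms. If $m\ge2$, then $\lambda_{m-1}\le\log_2n$. In all cases $\lambda_m=O(\ln^2n)$.

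- *Length terms.* The pieces that end at a cut contribute $O(\lambda_{m-2}+\lambda_{m-4}+\cdots)=O(\sqrt{\ln n})$. Every other piece is the last piece of a distinct segment. By concavity, those pieces contribute at most $\frac d2(C+1)\ln\frac n{C+1}$.
- *Position terms.* A piece that starts at $0$ or at a cut begins the input of its copy and contributes nothing. The others start at change points and contribute at most $C\ln n$.
- *Remainders.* Together with $m\ln2$, these total $O\big((C+1+m)\lambda_m^{1/5}\ln\lambda_m\big)$. Since $m=O(\ln\lambda_m)$, this is $O((C+1)\sqrt{\ln n})$.

This proves (2). Both active copies have $J=O(1)$ and $\lambda\le\lambda_{m+1}=O(\ln^4n)$, which gives the time and memory bounds. ∎

## 3 Comparison with Earlier Coders

Table 1 compares proven guarantees for a fixed alphabet and a fixed number of changes. We write $R^*=(\frac d2(C+1)+C)\ln n$.

| Coder | Time per symbol | Redundancy | Inputs covered |
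|---|---|---|---|
| Shamir and Merhav [12] | $O(n)$ | $(1+o(1))R^*$ | all sequences |
| György, Linder and Lugosi [6] | $O(n^\gamma\log n)$ | $O(R^*/\gamma)$ | all sequences |
| [7, 13, 15] | $O(\log n)$ | $O(R^*\log n)$ | all sequences |
| Shamir and Costello [11] | $O(1)$ | $(1+o(1))R^*$ | regular sources |
| **SubCode** | $O(1)$ amortized | $(1+o(1))R^*$ | all sequences |

*Table 1: Redundancy and running time of sequential coders.*

The improvement is asymptotic, and we report no experiments. The parameters were chosen to keep the proofs short and are far too large for practical use. In particular, the exponent in the memory bound grows linearly with $r$, and a single refresh can take polylogarithmic time. The methods of [6, 7, 13] also apply to general base predictors, whereas our analysis uses the structure of memoryless sources.

## 4 Conclusion

Over a fixed alphabet, Merhav's redundancy bound can be attained on every sequence in linear total time and polylogarithmic memory. The coder compresses its hypotheses by the online key clustering of SubGen. A splitting argument shows that hypotheses which disagree with recent data may be deleted, so no clusterability assumption is needed. The same deletion keeps the cache close to one distribution and allows prediction from a constant number of moments. We do not know whether the optimal constant can be attained with time and memory polynomial in both $r$ and $\log n$.
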